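# Deterministic Alternating Minimization and Parallel Convex Minimization Need Nearly Linearly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that no deterministic implementation of alternating minimization (AM) solves all convex problems of size $n$ in $O(\sqrt nL)$ iterations, where $L=\ln(1/\epsilon)$ measures accuracy. Even if every iteration solves both legs exactly at $K$ trial points, $\Omega(nL/\ln 2K)$ iterations are needed once $\epsilon$ is polynomially small. The same bound holds for every deterministic convex minimization method that makes $K$ parallel oracle queries per round. At these accuracies, this proves the lower bound conjectured by Nemirovski in 1994. The best earlier bound grew as $\sqrt n$. For $K\le n/\ln^2(2n)$ the number of rounds is $\Theta(nL)$, so that many processors gain only a constant factor. It also follows that randomization reduces the depth of convex optimization by a polynomial factor.

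## 1 Introduction

Alternating minimization trains a network by optimizing two groups of weights in turn. Lemmon and Szymanski [1] implemented one leg with a path following method for linear programs [2]. They obtained a deterministic schedule of $O(\sqrt nL)$ iterations for radial basis function networks, left the joint convergence of the two legs open, and proposed large steps and other EM algorithms as extensions. This raises a general question. Can the legs of an AM procedure always be implemented so that the number of iterations is sublinear in the number of weights? The most favorable case is a jointly convex objective, with many trial points processed in each iteration.

The question leads to the parallel complexity of convex minimization. With one oracle query per round, $\Theta(nL)$ rounds are necessary and sufficient [3]. With $K$ queries per round, Nemirovski [4] proved a lower bound of order $(n/\ln 2Kn)^{1/3}L$ for deterministic methods on the cube. He conjectured a bound of order $nL/\ln 2K$ (see the account in [5]). His argument was later extended to randomized methods and other geometries [5, 6].

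For polynomial $K$, Bubeck, Jiang, Lee, Li and Sidford [7] showed that the subgradient method is optimal for up to about $\sqrt n$ rounds. Improving on [8], they also gave a randomized method with $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds. That expression is sometimes quoted as a lower bound [9], but beyond $\sqrt n$ rounds it appears in [7] only as a conjecture. Nearly linear lower bounds were known when $L$ is itself of order $n$ or more, as for submodular functions with exponentially large values [10].

This paper proves the bound $\Omega(nL/\ln 2K)$ for deterministic methods, on every convex body and for every $\epsilon\le n^{-2}$. It also shows that the subgradient and accelerated gradient methods are optimal among deterministic parallel methods for up to order $n/\ln 2K$ rounds. The bound is then transferred to AM. The principal device is an adversary that gives each query its own supporting plane.

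## 2 Problem Statement

Consider the training problem

$$\begin{aligned}&\text{minimize}&&F(x,\Theta)\\&\text{with respect to}&&x\in[-1,1]^n,\ \Theta\in[-1,1]^n\end{aligned}\tag{1}$$

where $F$ is continuous and jointly convex, with values in $[0,1]$. A method of *width* $K$ works in rounds. In each round it chooses at most $K$ points, using the answers from earlier rounds, and receives an answer for each. Computation between rounds is unrestricted. The method has *accuracy* $\epsilon$ if, on every instance, one of its queries is within $\epsilon$ of the minimum value. A method that outputs some other point can query it in one more round.

In an *AM method*, the answer at $(x,\Theta)$ may be any information determined by $F$ on an arbitrarily small neighborhood of the two sections through that point. In particular, it may contain the entire functions $F(\cdot,\Theta)$ and $F(x,\cdot)$. Each leg can therefore be solved exactly or partially, with any barrier and any step size. An iteration of the kind used in [1] is two rounds of width one.

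The same definitions apply to the minimization of a convex function $f$ of $n$ variables with a *local oracle*. Its answer at $y$ depends only on $f$ in an arbitrarily small neighborhood of $y$. Values, subdifferentials and higher derivatives are examples. The *oracle of radius* $\delta$ returns the restriction of $f$ to the closed Euclidean ball of radius $\delta$ about $y$. It can simulate every local oracle.

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. The bounds are stated in terms of an effective size $\bar n$, defined by

$$\Lambda=\ln(4Kn),\qquad h=\min\Big\{\Lambda,\ \max\{1,\sqrt{n/K}\}\Big\},\qquad \bar n=\frac{nh}{\Lambda}.\tag{2}$$

Note that $h\ge1$ and $\bar n\le n$. If $K\le n/\ln^2(2n)$, then $\Lambda\le2\ln(2n)\le2\sqrt{n/K}$. Otherwise $\Lambda=O(\ln 2K)$. Hence

$$\bar n=\Omega(n/\ln 2K)\ \text{ for all }K,\qquad \bar n\ge n/2\ \text{ for }K\le n/\ln^2(2n).\tag{3}$$

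## 3 Proposed Adversary

The classical hard function is $\max_t(v_t^Ty-t\gamma)$, with one new unit vector $v_t$ revealed in each round [3, 4]. The offset $\gamma$ must hide $v_t$ from earlier queries. When there are many queries, $v_t$ cannot be orthogonal to all of them, and its correlation with some will be about $\beta=\sqrt{\Lambda/n}$. The offset is then of first order in $\beta$.

Suppose instead that each query $q$ receives the tangent plane of the paraboloid $|y|^2/2$ at $q$, tilted about $q$ by $v_t$. At another query $y$, this plane exceeds the paraboloid by

$$v_t^T(y-q)-\tfrac12|y-q|^2\ \le\ \beta|y-q|-\tfrac12|y-q|^2\ \le\ \beta^2/2 .$$

The offset is now of second order, which leaves room for about $\beta^{-2}=n/\Lambda$ rounds. Only finitely many planes are used, so a random walk can pass between them to a point where all of them are negative. The paraboloid is flattened along the walk as it proceeds.

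Several ingredients come from earlier work. Distant queries are answered by a steep wall, as in [7]. Constraints that are close to violation are frozen, as in the walk of Lovett and Meka [11]. Fitting an instance to the queries of a deterministic method is familiar from volume computation [12] and nonconvex optimization [13].

Fix integers $S\ge1$ and $1\le m\le10^{-5}\bar n$. The rounds are numbered $t=0,\dots,Sm-1$, and *stage* $s$ consists of the rounds $sm\le t<(s+1)m$. Let $Z_t$ be the set of queries in round $t$, with $Z_t=\emptyset$ for $t<0$. Put

$$r_t=e^{-t/m},\qquad k_0=\lfloor h^2/8\rfloor,\qquad \delta=e^{-4S}/(8m).$$

The adversary builds a walk $p_0,p_1,\dots$ in $\mathbb R^n$, which defines the matrices and inner products

$$\Sigma_t=h\,r_t^{-2}I+16\sum_{i=0}^t r_i^{-4}p_ip_i^T,\qquad \langle u,y\rangle_t=u^T\Sigma_t^{-1}y.\tag{4}$$

Let $\|\cdot\|_t$ be the associated norm. The plane given to a query $q\in Z_t$ is

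$$\ell_{t,q}(y)=\frac{r_t^4}{4}+\begin{cases}\langle q,y\rangle_t-\frac12\|q\|_t^2+r_t^3\,v_t^T(y-q)&\text{if }\|q\|_t\le1,\\[1mm] 2\langle q,y\rangle_t/\|q\|_t-\frac32&\text{if }\|q\|_t>1.\end{cases}\tag{5}$$

The algorithm uses a subspace $V_t$, determined by $p_0,\dots,p_t$, that is supplied by Proposition 1.

#### Algorithm 1 (Proposed Adversary)

Initialize $p_0=0$. For $t=0,\dots,Sm-1$, with $s=\lfloor t/m\rfloor$:

1. *Queries.* Receive $Z_t$.
2. *Freezing.* No index is frozen at the start of a stage. An index $i$ in stage $s-d$, with $d\ge4$, becomes frozen for the rest of stage $s$ if $|v_i^T(p_t-p_{sm})|>2^{-d}r_i$.
3. *Subspace.* Let $W_t$ consist of the vectors in $V_t$ that are orthogonal to
   - all queries in $Z_{t-k}$ for $0\le k<k_0$;
   - all $v_i$ with $i<t$ in stages $s-3,\dots,s$;
   - all $v_i$ with $i$ frozen (only the first $m$, if there are more).
4. *Step.* Take an orthonormal basis $b_1,\dots,b_D$ of $W_t$. Let $v_t=D^{-1/2}\sum_j\pm b_j$ with independent fair signs, and let $p_{t+1}=p_t-r_tv_t$.
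5. *Answers.* Let $f_t$ be the maximum of $0$ and all planes $\ell_{i,q}$ with $i\le t$. Answer each query in $Z_t$ with the restriction of $f_t$ to the ball of radius $\delta$ about it.

Output $f=f_{Sm-1}$ and $p^*=p_{Sm}$.

The method is extended arbitrarily to histories that no function produces. The random signs serve only to show that a suitable run exists. There are finitely many runs, so no measurability is required of the method.

## 4 Theoretical Results

This section first shows that some run of Algorithm 1 gives consistent answers and ends at a zero of $f$. It then derives the lower bounds.

Three facts follow from (4). For $j\ge t$ and every $u$,

$$\|u\|_j\le\|u\|_t,\qquad |\Sigma_t^{-1}u|\le r_t\|u\|_t/\sqrt h,\qquad \|p_t\|_t\le r_t^2/4.\tag{6}$$

The first holds because $\Sigma_j\succeq\Sigma_t$, and the second because $\Sigma_t\succeq hr_t^{-2}I$. For the third, let $w=\Sigma_t^{-1}p_t$. Then $\|p_t\|_t^2=w^T\Sigma_tw\ge16r_t^{-4}\|p_t\|_t^4$.

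The next result shows that flattening affects only $O(m)$ dimensions, however long the walk is.

**Proposition 1** *There is a subspace $V_t$ of codimension at most $16m$, orthogonal to $p_t$, whose orthogonal projection $P$ satisfies*

$$r_t|Pu|\le2\sqrt h\,\|u\|_t\quad\text{for all }u.\tag{7}$$

**Proof:** Call an integer $k\ge0$ *marked* if $2^{\lfloor k/m\rfloor}$ divides $k$. Fewer than $(\sigma+1)m2^{-\sigma}$ positive marked integers have $\lfloor k/m\rfloor=\sigma$. Summing over $\sigma\ge0$ shows that at most $4m$ integers are marked, including $0$. Let $U$ be the span of the points $p_{t-k}$ with $k\le t$ marked.

Given $k\le t$, put $\sigma=\lfloor k/m\rfloor$ and $k'=2^\sigma\lfloor k/2^\sigma\rfloor$. Then $k'$ is marked and $0\le k-k'<2^\sigma$. The step lengths decrease, so $p_{t-k}$ is within $2^\sigma r_{t-k}$ of $p_{t-k'}\in U$.

Let $H=16r_t^2\sum_{i\le t}r_i^{-4}p_ip_i^T$. The compression of $H$ to $U^\perp$ has trace at most

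$$16\sum_{k\ge0}e^{-2k/m}4^{\lfloor k/m\rfloor}\le\frac{16m}{1-4e^{-2}}<36m.$$

Thus fewer than $12m$ of its eigenvalues exceed $3$. Let $V_t\subseteq U^\perp$ be spanned by the remaining eigenvectors. For $w\in V_t$,

$$w^T\Sigma_tw=r_t^{-2}(h|w|^2+w^THw)\le4h\,r_t^{-2}|w|^2.$$

For $w=Pu$ we have $|w|^2=w^Tu\le(w^T\Sigma_tw)^{1/2}\|u\|_t$, which gives (7). $\square$

If $k_0\ge1$, then $h^2\le n/K$. So $Kk_0\le n/8$ in all cases, and

$$\dim W_t\ge n-16m-n/8-4m-m\ge n/2.$$

Let $P_t$ be the orthogonal projection onto $W_t$. Conditionally on the past, every $u$ and every real $\lambda$ satisfy

$$\mathbb E\,v_t^Tu=0,\qquad \mathbb E(v_t^Tu)^2\le2|u|^2/n,\qquad \mathbb E\,e^{\lambda v_t^Tu}\le e^{\lambda^2|P_tu|^2/n}.\tag{8}$$

Suppose that each $u_j$ is determined before $v_j$ is drawn, and that $\sum_j|P_ju_j|^2\le V$ always. Iterating (8) and applying Markov's inequality gives

$$\Pr\Big(\Big|\sum_jv_j^Tu_j\Big|>a\Big)\le2\exp\Big(-\frac{na^2}{4V}\Big).\tag{9}$$

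**Proposition 2** *There is a run of Algorithm 1 in which every stage $s$ has the following properties.*

*(A) For every round $t$ of the stage, every $k\ge1$, every $q\in Z_t$ and every $y\in Z_{t-k}\cup\{0\}$,*

$$r_t|v_t^T(y-q)|\le\tfrac14\sqrt{k/m}\;\|y-q\|_t.$$

*(B) For every $d\ge0$, every round $i$ of stage $s-d$ and every $q\in Z_i$,*

$$|\langle q,\ p_{(s+1)m}-p_{\max\{i,sm\}}\rangle_i|\le2^{-d-3}r_i^2\|q\|_i.$$

*(C) At most $m$ indices become frozen during the stage.*

**Proof:** Fix any outcome of the earlier stages. It suffices to show that (A), (B) and (C) hold together with positive probability, since the stages can then be fixed one at a time. We use $nh/m\ge10^5\Lambda$ and

$$r_j\le e^{1-d}r_i\quad\text{for $j$ in stage $s$ and $i$ in stage $s-d$.}\tag{10}$$

*Property (A).* For $k<k_0$ the left side is zero by step 3. So assume $k\ge k_1=\max\{1,k_0\}$, and note that $h^2/16\le k_1\le n$. The points $q$ and $y$ are known before $v_t$ is drawn. By (7), we may apply (9) with $V=4h\|y-q\|_t^2$. A given inequality fails with probability at most

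$$2\exp\Big(-\frac{kn}{256\,mh}\Big)\le2\exp(-24\Lambda k/k_1).$$

There are $m$ rounds, and at most $2K^2$ pairs for each round and each $k$. The total failure probability is at most $8K^2mk_1e^{-24\Lambda}<1/4$.

*Property (B).* Up to sign, the inner product is the sum of $r_jv_j^T\Sigma_i^{-1}q$ over the rounds $j\ge i$ of stage $s$. Condition on the history before the first of these directions is drawn. This fixes $q$ and $\Sigma_i$. By (6) and (10), we may take $V=me^{2-2d}r_i^4\|q\|_i^2/h$. A given inequality fails with probability at most

$$2\exp\Big(-\frac{nh}{256e^2m}\Big(\frac{e^2}4\Big)^d\Big)\le2\exp(-24\Lambda(1+d)),$$

because $(e^2/4)^d\ge(1+d)/2$. There are at most $Km$ queries for each $d$. The total is at most $4Km\,e^{-24\Lambda}<1/4$.

*Property (C).* Let $i$ lie in stage $s-d$ with $d\ge4$. During stage $s$, the sequence $v_i^T(p_t-p_{sm})$ is a martingale. By (8) and (10), its final variance is at most $2me^{2-2d}r_i^2/n$. By the maximal inequality for martingales, $i$ becomes frozen with probability at most $(2e^2m/n)(4/e^2)^d$. Summing over $i$ bounds the expected number of frozen indices by $3m^2/n$. Hence (C) fails with probability at most $3m/n<1/4$. $\square$

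**Proposition 3** *In a run given by Proposition 2, the function $f$ is $2$-Lipschitz and has the following properties.*

1. *$f(y)\ge e^{-4S}/4$ at every query $y$.*
2. *$f=f_t$ on the ball of radius $\delta$ about every $y\in Z_t$.*
3. *$f(p^*)=0$ and $|p^*|\le2\sqrt m$.*

**Proof:** By (6), every plane (5) has slope at most $2$. Define the increasing function

$$\psi(a)=a^2/2\quad(0\le a\le1),\qquad \psi(a)=2a-3/2\quad(a>1).$$

It satisfies $\psi(a)\ge2a-3/2$ for all $a\ge0$. For $y\in Z_t$,

$$\ell_{t,y}(y)=r_t^4/4+\psi(\|y\|_t).\tag{11}$$

This proves the first property.

*Consistency.* Let $y\in Z_t$ and $q\in Z_j$, with $k=j-t\ge1$. Put $\theta=\frac14\sqrt{k/m}\,r_j^2$. Since $r_j\le e^{-k/m}$, we have $\theta\le1$. We claim that

$$\ell_{j,q}(y)\le r_j^4/4+\psi(\|y\|_j)+\theta^2/2.\tag{12}$$

If $\|q\|_j>1$, this follows from the Cauchy–Schwarz inequality. If $\|q\|_j\le1$, property (A) gives $\ell_{j,q}(y)\le r_j^4/4+G(y)$, where

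$$G(u)=\langle q,u\rangle_j-\tfrac12\|q\|_j^2+\theta\|u-q\|_j=\tfrac12\|u\|_j^2-\tfrac12\|u-q\|_j^2+\theta\|u-q\|_j.$$

The second form shows that $G(u)\le\frac12\|u\|_j^2+\theta^2/2$ for every $u$. This gives (12) when $\|y\|_j\le1$. The first form shows that $G$ is $2$-Lipschitz in $\|\cdot\|_j$. So when $\|y\|_j>1$,

$$G(y)\le G(y/\|y\|_j)+2(\|y\|_j-1)\le\psi(\|y\|_j)+\theta^2/2.$$

This proves (12).

Now $\|y\|_j\le\|y\|_t$ and $r_t^4-r_j^4\ge(4k/m)r_j^4$. Subtracting (12) from (11) gives

$$\ell_{t,y}(y)-\ell_{j,q}(y)\ge\Big(\frac km-\frac k{32m}\Big)r_j^4\ge\frac{e^{-4S}}{2m}=4\delta.$$

The difference of two planes is $4$-Lipschitz. Hence no later plane exceeds $\ell_{t,y}\le f_t$ within distance $\delta$ of $y$. This proves the second property.

*The minimizer.* The directions within a stage are orthonormal, so $|p^*|\le\sqrt m\sum_{s\ge0}e^{-s}\le2\sqrt m$.

Fix $q\in Z_t$. Summing (B) over the stages and using (6) gives

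$$\langle q,p^*\rangle_t=\langle q,p_t\rangle_t+\langle q,p^*-p_t\rangle_t\le\tfrac12r_t^2\|q\|_t.\tag{13}$$

Next consider $v_t^Tp^*$. Proposition 1 gives $v_t^Tp_t=0$, so $v_t^Tp_{t+1}=-r_t$. The remaining steps of that stage, and all steps of the next three stages, are orthogonal to $v_t$.

In the stage that is $d\ge4$ stages later, property (C) ensures that all steps are orthogonal to $v_t$ once $t$ is frozen. The displacement along $v_t$ in that stage is therefore at most the threshold $2^{-d}r_t$ plus one step. By (10), a step is at most $e^{1-d}r_t\le2^{-d}r_t$. Thus

$$v_t^Tp^*\le-r_t+\sum_{d\ge4}2^{1-d}r_t=-\tfrac34r_t.\tag{14}$$

Finally, (A) with $k=1$ and $y=0$ gives $r_t^3|v_t^Tq|\le\frac14r_t^2\|q\|_t$. If $\|q\|_t\le1$, this combines with (13) and (14) to give

$$\ell_{t,q}(p^*)\le\tfrac14r_t^4+\tfrac34r_t^2\|q\|_t-\tfrac12\|q\|_t^2-\tfrac34r_t^4\le\Big(\frac9{32}-\frac12\Big)r_t^4<0.$$

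If $\|q\|_t>1$, then (13) gives $\ell_{t,q}(p^*)\le\frac14+1-\frac32<0$. Hence $f(p^*)=0$. $\square$

By the second property and induction on $t$, a deterministic method that is run on the fixed function $f$ makes exactly the queries $Z_t$. This gives the central result. Its constant has not been optimized.

**Theorem 1** *Let $C=10^6$, let $K,T\ge1$, and put*

$$\eta=T^{-1/2}\exp\big(-C(1+T/\bar n)\big).$$

*Consider any deterministic method of width $K$ that makes $T$ rounds of queries to the oracle of radius $\eta/T$. There is a convex $1$-Lipschitz function $f:\mathbb R^n\to[0,\infty)$ that vanishes at a point of the unit ball and is at least $\eta$ at every point the method queries on $f$. If $\bar n\ge10^5$, then $f$ is a maximum of at most $KT+1$ affine functions.*

**Proof:** First suppose that $\bar n\ge10^5$. Take $m=\min\{T,\lfloor10^{-5}\bar n\rfloor\}$ and $S=\lceil T/m\rceil\le1+2\cdot10^5T/\bar n$. Any extra rounds contain no queries. Apply Proposition 3, presenting the rescaled function $f(2\sqrt m\,y)/(4\sqrt m)$ to the method. This function is $1$-Lipschitz and has a zero in the unit ball. Its values at the queries are at least $e^{-4S}/(16\sqrt m)\ge\eta$. The answers are valid up to radius $e^{-4S}/(16m^{3/2})\ge\eta/T$.

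If $\bar n<10^5$, a volume argument suffices. Number the rounds $1,\dots,T$, and let $\rho=(2K)^{-1/n}/4$ and $p_0=0$. The $K$ balls of radius $2\rho^t$ about the queries of round $t$ cover at most half the volume of a ball of radius $\rho^{t-1}/2$. So there is a point $p_t$ within $\rho^{t-1}/2$ of $p_{t-1}$ and at least $2\rho^t$ from each of these queries. Answer with the maximum of $0$ and the functions

$$\ell_i(y)=8^{-i}(|y-p_i|-\rho^i),\qquad 1\le i\le t.$$

The balls of radius $\rho^t$ about $p_t$ are nested, so the final function vanishes at $p_T$, which lies in the unit ball. For a query $y$ of round $t$ and any $j>t$,

$$\ell_t(y)\ge\tfrac12\,8^{-t}|y-p_t|,\qquad \ell_j(y)\le\tfrac3{16}\,8^{-t}|y-p_t|.$$

Each $\ell_i$ is $\frac18$-Lipschitz. Hence the values at the queries, and the radius up to which the answers are valid, are both at least $(\rho/8)^T$.

It remains to compare this with $\eta$. If $K\ge n$, then $h=1$ and $\ln(2K)/n\le1/\bar n$. If $K<n$, then $\ln(2K)/n\le1$. In both cases $\ln(8/\rho)\le C/\bar n$, so $(\rho/8)^T\ge\eta$. $\square$

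Theorem 1 yields lower bounds for the standard classes of convex problems. Below, $c>0$ is an absolute constant.

**Theorem 2** *Suppose that a deterministic method of width $K$, using any local oracle, attains accuracy $\epsilon$ in $T$ rounds.*

*(a) If it does so for all convex $1$-Lipschitz functions on $\mathbb R^n$ with a minimizer in the unit ball, then*

$$T\ge c\,\bar n\ln\Big(1+\frac1{\bar n\epsilon^2}\Big).$$

*(b) If it does so for all convex functions on $\mathbb R^n$ with a $1$-Lipschitz gradient and a minimizer in the unit ball, then*

$$T\ge c\,\bar n\ln\Big(1+\frac1{\bar n\sqrt\epsilon}\Big).$$

*(c) If it does so for all continuous convex functions from a given convex body in $\mathbb R^n$ to $[0,1]$, and $\epsilon\le n^{-2}$, then*

$$T\ge c\,\bar n\ln(1/\epsilon).$$

**Proof:** Let $\tau=T/\bar n$. For nonnegative $z$, $A$ and $B$,

$$z\le A\tau e^{B\tau}\quad\text{implies}\quad\ln(1+z)\le(A+B)\tau.\tag{15}$$

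(a) Theorem 1 forces $\eta\le\epsilon$, which says that $1/(\bar n\epsilon^2)\le\tau e^{2C(1+\tau)}$. Apply (15).

(b) We use local smoothing, as in [14]. Let $\lambda=\eta/(2T)$. For a convex $1$-Lipschitz function $f\ge0$, define

$$g(y)=\lambda\min_u\Big\{f(u)+\frac{|u-y|^2}{2\lambda}\Big\}.$$

This function is convex and nonnegative, has a $1$-Lipschitz gradient, and vanishes where $f$ does. It satisfies $g\ge\lambda(f-\lambda/2)$. The minimizing $u$ lies within $\lambda$ of $y$, so the oracle of radius $2\lambda$ for $f$ simulates any local oracle for $g$. Theorem 1 therefore forces $\epsilon\ge\eta^2/(4T)$. This says that $1/(\bar n\sqrt\epsilon)\le2\tau e^{C(1+\tau)}$. Apply (15).

(c) By John's theorem, we may choose affine coordinates in which the body contains the unit ball and lies in the ball of radius $n$. For $f$ as in Theorem 1, $f/(2n)$ maps the body into $[0,1]$. Hence $\eta\le2n\epsilon$, and so $\epsilon^{-2}\le4n^3\tau e^{2C(1+\tau)}$. Since $n^3\le\epsilon^{-3/2}$, we may apply (15) with $z=\epsilon^{-1/2}$. $\square$

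By (3), part (c) is the bound $\Omega(nL/\ln2K)$. It becomes $\Omega(nL)$ for $K\le n/\ln^2(2n)$, which the center of gravity method attains with $K=1$ [3]. Parts (a) and (b) match the sequential rates $O(\epsilon^{-2})$ and $O(\epsilon^{-1/2})$ whenever those rates are at most $\bar n$.

The next result shows that complete knowledge of the two legs does not help.

**Theorem 3** *Let $\epsilon\le n^{-4}$. Every deterministic AM method of width $K$ that attains accuracy $\epsilon$ on problem (1) needs at least $c\,\bar n\ln(1/\epsilon)$ rounds.*

**Proof:** Suppose that the method takes $T$ rounds. We apply Theorem 1 with width $2K$, which changes $\bar n$ by at most a constant factor. Let $\eta$ and $\tau=T/\bar n$ refer to this width, and put $\delta_0=\eta/T\le1$.

A nonnegative convex $1$-Lipschitz function $f$ with a zero in the unit ball is at most $2\sqrt n$ on the cube. Define

$$F(x,\Theta)=\frac{\delta_0}{8n^{3/2}}\max\Big\{f(\Theta),\ \frac{4\sqrt n}{\delta_0}\sum_{i=1}^n|x_i-\Theta_i|\Big\}.$$

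This is an instance of (1) with minimum value $0$. The second term attains the maximum whenever $|x-\Theta|\ge\delta_0/2$.

Consider a query $(x,\Theta)$. The sections $F(x',\cdot)$ with $|x'-x|\le\delta_0/2$ are determined by $f$ on the ball of radius $\delta_0$ about $x$. The sections $F(\cdot,\Theta')$ with $|\Theta'-\Theta|\le\delta_0$ are determined by $f$ on the ball of radius $\delta_0$ about $\Theta$. So the query is simulated by two queries to the oracle of radius $\delta_0$, one at $x$ and one at $\Theta$.

Theorem 1 now gives an $f$ for which $F\ge\delta_0\eta/(8n^{3/2})$ at every query. This value must be at most $\epsilon$. Since $T\le n\tau$, it follows that

$$\epsilon^{-1/2}\le3n^{7/4}\tau e^{C(1+\tau)}.$$

Since $n^{7/4}\le\epsilon^{-7/16}$, we may apply (15) with $z=\epsilon^{-1/16}$. $\square$

When $f$ is piecewise affine, so is $F$, and both legs of the hard instance are linear programs.

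**Corollary 1** *Suppose that a randomized method of width $K$ uses at most $b$ random bits and succeeds with positive probability on every instance. Then Theorems 2 and 3 hold for it with $K$ replaced by $2^bK$.*

**Proof:** Running all $2^b$ seeds side by side gives a deterministic method of width $2^bK$ that always succeeds. $\square$

For example, in the setting of Theorem 2(c) and for fixed $\alpha>0$, a method of polynomial width needs $\Omega(n^\alpha)$ random bits to finish in $n^{1-\alpha}L$ rounds.

Randomness does help. Theorem 4 of [7] gives a randomized method of polynomial width for the class in Theorem 2(a), with $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds. At $\epsilon=n^{-1/2}$ this is $\tilde O(n^{2/3})$, while every deterministic method of polynomial width needs $\Omega(n/\ln n)$ rounds.

## 5 Training Example

Consider one linear regressor trained for its worst error on $R$ samples $(a_i,b_i)$, with $|a_i|\le1$:

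$$\min_{|\theta|\le1}\ \max_{x\ge0,\ \sum_ix_i=1}\ \sum_{i=1}^Rx_i\,|a_i^T\theta-b_i|.\tag{16}$$

As in [1], the update of $x$ is a linear program whose costs depend on $\theta$. Solving it exactly puts all the weight on the worst-fitted samples. Suppose that a deterministic trainer tries $K=n^{O(1)}$ weight vectors per round and sees the set of worst-fitted samples for each. Then it needs $\Omega(n)$ rounds to reach accuracy $1/n$, even with $R\le Kn+1$.

To see this, let $n$ be large, let $T\le n$, and take the piecewise affine function $f$ of Theorem 1. Keep one copy of each piece that equals $f$ on an open set and is active somewhere in the unit ball. These pieces have slope at most $1$. On the ball, each is at least $-2$ and their maximum is $f$. Write them as $a_i^T\theta-b_i-2$. Then the inner maximum in (16) equals $f(\theta)+2$. The worst-fitted samples at $\theta$ are the pieces of $f$ visible in every neighborhood of $\theta$, so the trainer uses a local oracle. The proof of Theorem 2(a) gives $T\ge c\,\bar n\ln(1+n)=\Omega(n)$.

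Path following with the barrier of Lee and Sidford [15], whose parameter is $n\,\mathrm{polylog}(R)$, solves the same problems in $\sqrt n\,\mathrm{polylog}(n)$ Newton steps. Those steps use every sample. In this example, keeping weight on the samples that are not currently the worst is what mak a deterministic sublinear rate possible.

## 6 Discussion

This paper has determined the deterministic parallel complexity of convex minimization at polynomially small accuracies. The answer is $\Theta(nL)$ for $K\le n/\ln^2(2n)$, and it lies between $\Omega(nL/\ln2K)$ and $O(nL)$ for every $K$. The same holds for alternating minimization. A sublinear rate of the kind sought in [1] must therefore come from randomness or from special structure in the objective. No choice of barrier, step size or schedule provides it in general.

The results have three limits. First, the hard instances are not of the nonconvex radial basis function form studied in [1], so they do not decide the convergence of that particular algorithm. Second, for large $K$ a factor of $\ln K$ separates the upper and lower bounds. Third, Theorem 2(c) requires $\epsilon\le n^{-2}$, so Nemirovski's question for the cube at constant accuracy is not settled here.
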